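# In-degrees determine the sample complexity of Q-function estimation in cooperative LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Syed and Bai showed that the Q-function of an agent in a cooperative linear quadratic regulator involves only the agents in its value dependence set. If these agents have $n$ state and control coordinates in total, their main theorem gives relative error $\epsilon$ from $\tilde O(n^4+n^2/\epsilon^2)$ samples. In a strongly connected network, $n$ is the dimension of the whole system. We show that $O(p+d/\epsilon^2+d\log^4 n)$ samples of the same off-policy trajectory suffice. Here $d$ is the largest number of variables in one agent's dynamics, and $p$ is the largest number of parameters in one agent's cost. The bound holds for all coupling graphs, with no restriction on out-degrees and no assumption of spatial decay. When state and control dimensions are comparable, we prove a lower bound $\Omega(p+d/\epsilon^2)$ on every choice of graphs with self-loops. It also matches in the stability margin and the exploration noise. Finally, we give a network of bounded in-degree on which structured least squares with certainty equivalence needs a number of samples polynomial in the network size.

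## 1 Introduction

Policy evaluation is a main obstacle to scaling multi-agent reinforcement learning. An agent may interact with few neighbors, yet its long-term cost depends on every agent that can influence it through the network.

Syed and Bai [1] made this dependence exact for the cooperative linear quadratic regulator (LQR). They use the state, observation and cost graphs to identify the agents on which a Q-function depends. They then apply least squares temporal difference learning (LSTDQ) to those agents. Their main result [1, Theorem 5.1] carries the bound of Krauth et al. [2] over to this subsystem. It gives no reduction in dimension when the state graph is strongly connected, even for a ring.

In this paper we replace the size of the value dependence set by the in-degrees of the coupling graphs. The table takes equal state and control dimensions and holds the system constants and the confidence level fixed.

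| | Relative error after $T$ samples | Samples for relative error $\epsilon$ |
|---|---|---|
| [1, Theorem 5.1] | $\tilde O(n/\sqrt T)$ | $\tilde O(n^4+n^2/\epsilon^2)$ |
| Upper bound (Theorem 1) | $O(\sqrt{d/T})$ | $O(p+d/\epsilon^2+d\log^4 n)$ |
| Lower bound, worst agent (Theorem 2) | | $\Omega(p+d/\epsilon^2)$ |

For $N$ strongly connected agents of bounded dimension and in-degree, the requirement falls from $\tilde O(N^4+N^2/\epsilon^2)$ to $O(\epsilon^{-2}+\log^4N)$. This requires a change of estimator, because the LSTDQ equations are singular until $T\ge n(n+1)/2$. Our estimator fits local one-step models and uses them in a Bellman recursion. It needs no prior knowledge of the system or cost matrices.

Several earlier results are related. Tu and Recht [3] showed that model-based policy evaluation can beat temporal difference learning by a factor of the dimension in unstructured LQR. Olsson et al. [4] truncate local Q-functions under spatial decay and leave the sample complexity open. The closest finite-sample results are those of Fattahi et al. [5, 6], who identify sparse systems from a number of samples logarithmic in the dimension. Their control guarantees use the spectral norm of the model error and a bound on the number of nonzeros in every row *and column*.

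With bounded in- and out-degrees, such identification results already suggest a mild dependence on $N$. A single leader that influences all agents breaks this approach. Its coefficient is estimated $N$ times, and the squared errors add up in the Q-function (Proposition 1).

We avoid this by building model estimates whose rows have centered, mutually uncorrelated errors, and by never multiplying an estimate by itself. The estimates adapt the predictable weights of Deshpande et al. [7]; see also reverse experience replay [8]. Our modification divides the step size by the norm of the current residual. This makes the bias exponentially small without a logarithmic loss in variance. We also use four standard devices: separate samples for the two factors of a product [9], iterate averaging [10], the Nemirovski–Yudin selection rule [11], and a martingale small-ball estimate in the spirit of [12].

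Sections 2 and 3 give the problem and the decomposition of [1]. Section 4 describes the estimator, Section 5 states the bounds, and Section 6 gives an example. All proofs are in the appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $y_+=\max\{1,y\}$. The vector $e_k$ is the $k$th coordinate vector. The letters $c,c'$ denote positive absolute constants.

## 2 Formulation of the cooperative LQR problem

We use the model of [1]. Each agent $j\in\mathcal V=\{1,\dots,N\}$ has a state $x_j\in\mathbb R^{n_x}$ and a control $u_j\in\mathbb R^{n_u}$. Its in-neighbors in the state, observation and cost graphs form known nonempty sets $\mathcal I_S^j$, $\mathcal I_O^j$ and $\mathcal I_C^j$. Its dynamics and cost are

$$x_j(t+1)=\sum_{k\in\mathcal I_S^j}\big(A_{jk}x_k(t)+B_{jk}u_k(t)\big)+w_j(t),\qquad w_j(t)\sim\mathcal N(0,\sigma_w^2I),\tag{1}$$

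$$c_j(t)=x_{\mathcal I_C^j}(t)^\top S_j\,x_{\mathcal I_C^j}(t)+u_{\mathcal I_C^j}(t)^\top R_j\,u_{\mathcal I_C^j}(t).\tag{2}$$

The matrices $A$, $B$, $S_j\succeq0$ and $R_j\succ0$ are unknown. A gain $K$ is *structured* if $K_{jk}=0$ for $k\notin\mathcal I_O^j$.

We evaluate a given structured gain $K$ from data generated by a known structured gain $K^{\rm play}$:

$$u(t)=K^{\rm play}x(t)+\eta(t),\qquad \eta(t)\sim\mathcal N(0,\sigma_\eta^2I),\qquad x(0)\sim\mathcal N(x_0,\Sigma_0).$$

Here $0<\sigma_\eta\le\sigma_w$, and the initial state and all noises are independent. For $t=1,\dots,T$ we observe $x(t)$, $u(t)$, $x(t+1)$ and, as in the indirect architecture of [1], the individual costs $c_j(t)$.

## 3 Decomposition of the Q-function

The value dependence set $\mathcal I_Q^j$ consists of $\mathcal I_C^j$ and all agents with a path to $\mathcal I_C^j$ in the union of the state and observation graphs. Fix a nonempty set $\mathcal J\subseteq\mathcal V$ of agents whose costs are to be summed, and let $\mathcal I=\bigcup_{j\in\mathcal J}\mathcal I_Q^j$. Three choices of $\mathcal J$ are of interest.

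- $\mathcal J=\mathcal I^i_{\rm GD}:=\{j:i\in\mathcal I_Q^j\}$ gives the function $\widehat Q_i$ of the *direct* architecture, which is the subject of [1, Theorem 5.1].
- $\mathcal J=\{i\}$ gives the local function $Q_i$ of the *indirect* architecture.
- $\mathcal J=\mathcal V$ gives the global Q-function.

If $k\in\mathcal I$, then $\mathcal I_S^k\cup\mathcal I_O^k\subseteq\mathcal I$. The agents in $\mathcal I$ therefore form an autonomous system under any structured gain. Unless stated otherwise, all vectors and matrices are now restricted to $\mathcal I$.

As in [1], we assume that $A+BK$ and $A+BK^{\rm play}$ are $(\tau,\rho)$-stable. This means that their $k$th powers have norm at most $\tau\rho^k$, where $\tau\ge1$ and $0<\rho<1$. Put

$$z=\begin{bmatrix}x\\u\end{bmatrix},\qquad\Theta=[A\ \ B],\qquad\Pi=\begin{bmatrix}I\\K\end{bmatrix},\qquad L=\Pi\Theta,$$

and define $C\succeq0$ by $z^\top Cz=\sum_{j\in\mathcal J}c_j$. Up to an additive constant, the average-cost Q-function is $z^\top Qz$, where

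$$Q=C+L^\top QL=\sum_{k\ge0}(L^k)^\top CL^k.\tag{3}$$

The parameter error bounded in [1] is the Frobenius error in $Q$. Three dimensions will appear:

$$n=(n_x+n_u)|\mathcal I|,\qquad d=(n_x+n_u)\max_{j\in\mathcal I}|\mathcal I_S^j|,\qquad p=\max_{j\in\mathcal J}p_j,$$

where $p_j=\binom{n_x|\mathcal I_C^j|+1}{2}+\binom{n_u|\mathcal I_C^j|+1}{2}$. Always $d\le n$ and $p\le n^2$.

## 4 Multi-agent debiased policy evaluation

Let $\mathcal F_t$ be generated by $x(0)$, $\eta(0),\dots,\eta(t)$ and $w(0),\dots,w(t-1)$. Then $z(t)$ is $\mathcal F_t$-measurable and $w(t)$ is independent of $\mathcal F_t$. Define the known constant

$$\lambda=\sigma_\eta^2/(1+\|K^{\rm play}\|)^2.$$

**Cost recovery.** Equation (2) is linear in $(S_j,R_j)$ and has no noise.

**Lemma 1.** *For $t\ge1$, the law of $z(t)$ given $\mathcal F_{t-1}$ is Gaussian with covariance at least $\lambda I$. If $T\ge p$, the observations determine $(S_j,R_j)$ almost surely for every $j\in\mathcal J$.*

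**Local models.** Consider an agent $j\in\mathcal I$ and a block of $m$ consecutive times, relabeled $1,\dots,m$. Let $v_t$ collect the states and controls of $\mathcal I_S^j$ at time $t$. Then (1) reads $x_j(t+1)=\Theta_jv_t+w_j(t)$. Set $\gamma=16/(\lambda m)$. For each coordinate $k$ of $v_t$, start from $r_0=e_k$ and compute

$$a_t=\frac{\gamma\,v_t^\top r_{t-1}}{\|r_{t-1}\|+\gamma\|v_t\|^2},\qquad r_t=r_{t-1}-a_tv_t.\tag{4}$$

We estimate the $k$th column of $\Theta_j$ by

$$\sum_{t=1}^ma_tx_j(t+1)=\Theta_je_k+\sum_{t=1}^ma_tw_j(t)-\Theta_jr_m.\tag{5}$$

The weight $a_t$ is fixed before $w_j(t)$ is drawn, so the middle term is a martingale sum. The last term is a bias. The following deterministic lemma controls both.

**Lemma 2.** *In (4), no $r_t$ vanishes and $\sum_ta_t^2\le\gamma$. Let $\xi_t=v_t^\top r_{t-1}/\|r_{t-1}\|$. If $\|v_t\|^2\le Z$ for all $t$, then*

$$Z\log\|r_m\|\le\frac1\gamma-\frac12\sum_{t=1}^m\xi_t^2.$$

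**Policy evaluation.** We iterate (3), using a new block of data for each occurrence of $\Theta$.

> **Algorithm 1: Debiased policy evaluation**
>
> *Input:* the graphs, $\mathcal J$, $K$, $\lambda$, positive integers $m,H,\nu$, and a trajectory of length $T=4\nu Hm$.
>
> 1. Solve (2) for $(S_j,R_j)$, $j\in\mathcal J$, and form $C$.
> 2. Split the trajectory into consecutive blocks of length $m$. On block $b$, compute (5) for all agents and columns. Assemble the results into $\widetilde\Theta_b$, with zeros outside the pattern of the state graph.
> 3. Group the blocks into $\nu$ consecutive rounds. In each round, number the blocks $1,\dots,4H$, set $Y_0=0$, and compute
> $$Y_k=C+\widetilde\Theta_{2k-1}^\top\Pi^\top Y_{k-1}\Pi\,\widetilde\Theta_{2k}\quad(1\le k\le2H),\qquad\bar Y=\frac1H\sum_{k=H+1}^{2H}Y_k.\tag{6}$$
> 4. Around each of the $\nu$ averages $\bar Y$, take the smallest closed Frobenius ball containing more than half of them. Select an average whose ball has the least radius, and return its symmetric part $\widetilde Q$.

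## 5 Theoretical analysis

Let $\kappa=1+\|K\|^2$, $\theta=\|\Theta\|_+$, and

$$W=\frac{2\kappa^2\theta^3\tau^2}{1-\rho^2}\cdot\frac{\sigma_w}{\sqrt\lambda},\qquad\bar s^2=\sup_{t\ge1}\max_k\mathbb E\,(e_k^\top z(t))^2.$$

If $P_\infty$ is the stationary state covariance of the data, then

$$\bar s^2\le\|K^{\rm play}\|_+^2\big(\tau^2\|\Sigma_0+x_0x_0^\top\|+\|P_\infty\|\big)+\sigma_\eta^2.$$

**Theorem 1 (Upper bound).** *Let $\delta\in(0,1)$, $\nu=\lceil8\log(2/\delta)\rceil$, $T=4\nu Hm$ and $\Lambda=\log(8nT/\delta)$. Suppose that*

$$T\ge p,\qquad H\ge\frac{\log T}{1-\rho},\qquad m\ge d\max\Big\{1024(1-\rho)W^2,\ \frac{80\bar s^2\Lambda^2}{\lambda}\Big\}.\tag{7}$$

*Then, for any coupling graphs and any $\mathcal J$, with probability at least $1-\delta$,*

$$\|\widetilde Q-Q\|_F\le612\,W\sqrt{\frac{d\,\nu}{T}}\;\|Q\|_F.$$

**Corollary 1.** *Let $\chi=d\big(W^2+\bar s^2/(\lambda(1-\rho))\big)$. For suitable $m$ and $H$, Algorithm 1 achieves $\|\widetilde Q-Q\|_F\le\epsilon\|Q\|_F$ with probability at least $1-\delta$ from any trajectory of length at least*

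$$c\Big(p+\frac{W^2d\log(2/\delta)}{\epsilon^2}+\chi\log^4\frac{8n\chi}{\delta}\Big).$$

The factor $n$ in the error bound of [1] is thus replaced by $\sqrt d$, and the logarithms in $n$ and $T$ leave the error bound altogether.

The system constant in the error bound is no worse, up to an absolute factor. The constant in [2, Theorem 2.1], on which [1] rests, is

$$W'=\frac{\tau^2\sigma_w\bar\sigma\,\|K^{\rm play}\|_+^2\|K\|_+^4(\|A\|^2+\|B\|^2)_+}{\sigma_\eta^2\rho^2(1-\rho^2)},\qquad\bar\sigma^2\ge\|P_\infty\|+\sigma_\eta^2\|B\|^2.$$

Since $\|P_\infty\|\ge\sigma_w^2\|A+BK^{\rm play}\|_+^2$, we have $\theta\le3\|K^{\rm play}\|_+\bar\sigma/\sigma_\eta$, and hence $W\le48W'$.

The system constants need not be known. With $m$ of order $\sqrt{dT}$, the conditions on $m$ and $H$ hold once $T/d$ exceeds a polynomial in those constants and $\Lambda$.

For the lower bound, suppose that every agent belongs to its own three index sets. Let $K^{\rm play}=0$ and $x(0)=0$. Let $K$ be block diagonal, each block having ones on its main diagonal and zeros elsewhere. Denote by $\mathfrak M_\rho$ the class of network-wide instances (1)–(2) with

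$$\|A\|\le\rho,\qquad\|A+BK\|\le\rho,\qquad\|[A\ \ B]\|\le1.$$

**Theorem 2 (Lower bound).** *Fix any such graphs, any $\mathcal J$, $\rho\in[1/2,1)$ and $0<\epsilon\le1/5000$. Suppose that an estimator, given $T\ge1$ samples from the entire network, has error at most $\epsilon\|Q\|_F$ with probability at least $3/4$ on every instance in $\mathfrak M_\rho$. Then, for every $j\in\mathcal J$,*

$$T\ge\max\Big\{\frac{p_j}{4},\ \frac{\sigma_w^2\min(n_x,n_u)\,|\mathcal I_S^j|}{30000\,\sigma_\eta^2(1-\rho)^2\epsilon^2}\Big\}.$$

**Corollary 2 (Minimax sample complexity).** *In the setting of Theorem 2, let $n_x=n_u$. Take the maxima defining $d$ and $p$ over all agents, and put*

$$\mu=\frac{\sigma_w^2\,d}{\sigma_\eta^2(1-\rho)^2}.$$

*Let $T^*$ be the least $T$ for which each $\widehat Q_i$ can be estimated to relative error $\epsilon$ with probability $3/4$, uniformly over $\mathfrak M_\rho$. Then*

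$$c\Big(p+\frac\mu{\epsilon^2}\Big)\le T^*\le c'\Big(p+\frac\mu{\epsilon^2}+\mu\log^4(N\mu)\Big).$$

*The same bounds hold for the local functions $Q_i$ and for the global Q-function.*

The two sides agree up to an absolute constant when $\epsilon\le\log^{-2}(N\mu)$, and up to $\log^4(N\mu)$ otherwise. To this precision, the sample complexity does not depend on reachability, on out-degrees, or on the observation graph.

## 6 Example

Consider a ring of $N\ge4$ scalar agents with a leader. Let $\mathcal I_S^j=\{1,j-1,j\}$, with indices modulo $N$, and let $\mathcal I_O^j=\mathcal I_C^j=\{j\}$. Every value dependence set is $\mathcal V$, so each $\widehat Q_i$ is the global Q-function. Here $n=2N$, $d=6$ and $p=2$. Take $A=B=0$, $K=K^{\rm play}=0$, and $S_j=R_j=\sigma_w=\sigma_\eta=1$.

In both architectures of [1], LSTDQ inverts a matrix of size $N(2N+1)$ and rank at most $T$. It therefore needs $T\ge N(2N+1)$.

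The natural model-based alternative is *structured certainty equivalence*. It estimates each $\Theta_j$ by ordinary least squares on the known in-neighbors and substitutes the result, with the true $C$, into (3). Call the result $Q^{\rm CE}$, and regard its error as infinite if the series diverges.

**Proposition 1.** *There is an absolute constant $T_1$ such that, for all $N\ge4$ and $T\ge T_1$, with probability at least $4/5$,*

$$\|Q^{\rm CE}-Q\|_F\ge\frac{\sqrt N}{600\,T}\,\|Q\|_F.$$

Structured certainty equivalence thus fails for $T_1\le T<\sqrt N/(600\epsilon)$. Algorithm 1 succeeds with $O(\epsilon^{-2}+\log^4N)$ samples.

## 7 Conclusion

The value dependence set determines which variables appear in a Q-function. The number of samples needed to estimate it in relative Frobenius norm is governed instead by the in-degrees of the state and cost graphs. We have not shown that the additive logarithmic term in Corollary 2 is necessary. Like [1, Theorem 5.1], our results concern the evaluation of a given policy and do not establish convergence of policy iteration.

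# Appendix

We twice use the following fact. If $\xi$ is Gaussian with any mean and variance at least $\sigma^2$, then

$$\mathbb E\,e^{-y\xi^2}\le(1+2y\sigma^2)^{-1/2}\qquad(y\ge0).\tag{8}$$

## A Proof of Lemma 1

Given $\mathcal F_{t-1}$, the vector $z(t)$ is Gaussian with covariance

$$G\begin{bmatrix}\sigma_w^2I&0\\0&\sigma_\eta^2I\end{bmatrix}G^\top,\qquad G=\begin{bmatrix}I&0\\K^{\rm play}&I\end{bmatrix}.$$

Since $\|G^{-1}\|\le1+\|K^{\rm play}\|$ and $\sigma_\eta\le\sigma_w$, this covariance is at least $\lambda I$. In particular, $(z(1),\dots,z(T))$ has a density.

The cost $c_j$ is a linear combination of $p_j$ distinct monomials. These are linearly independent functions, so there are $p_j$ points at which their evaluation matrix is invertible. The determinant of the evaluation matrix at $z(1),\dots,z(p_j)$ is therefore a nonzero polynomial. It is almost surely nonzero. ∎

## B Proof of Lemma 2

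Write $s_t=\|r_t\|$. We have $r_t=(I+\gamma v_tv_t^\top/s_{t-1})^{-1}r_{t-1}$, so $s_t>0$ by induction. By (4),

$$s_{t-1}\xi_t=a_t\big(s_{t-1}/\gamma+\|v_t\|^2\big).$$

Expanding $\|r_{t-1}-a_tv_t\|^2$ then gives

$$a_t^2\Big(\frac{2s_{t-1}}\gamma+\|v_t\|^2\Big)=s_{t-1}^2-s_t^2\le2s_{t-1}(s_{t-1}-s_t).\tag{9}$$

Hence $a_t^2\le\gamma(s_{t-1}-s_t)$. Summing and using $s_0=1$ gives $\sum_ta_t^2\le\gamma$.

The left side of (9) is also at least $s_{t-1}^2\xi_t^2/(s_{t-1}/\gamma+\|v_t\|^2)$. Therefore

$$\frac{\xi_t^2}2\le(s_{t-1}-s_t)\Big(\frac1\gamma+\frac Z{s_{t-1}}\Big)\le\frac{s_{t-1}-s_t}\gamma+Z\log\frac{s_{t-1}}{s_t}.$$

Summing over $t$ proves the last claim. ∎

## C Proof of Theorem 1

By Lemma 1, step 1 of the algorithm recovers $C$ almost surely.

For $k\ge1$ we have $L^k=\Pi(A+BK)^{k-1}\Theta$, so $\|L^k\|^2\le\kappa\theta^2\tau^2\rho^{2(k-1)}$. With $g=2\kappa\theta^2\tau^2/(1-\rho^2)$, it follows that

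$$\sum_{k\ge0}\|L^k\|^2\le g,\qquad1\le\sum_{k\ge0}\|L^k\|^4\le g^2(1-\rho).\tag{10}$$

Note that $W=\kappa\theta g\sigma_w/\sqrt\lambda$. Put $\omega=\sigma_w\sqrt{\gamma d}$ and $\alpha=\kappa\theta\omega$. From (7), (10) and $\lambda\le\sigma_w^2$,

$$g\alpha=4W\sqrt{\frac dm},\qquad g\alpha\sqrt{1-\rho}\le\frac18,\qquad\frac4{\sqrt m}\le\omega\le1,\qquad\theta^2\le m\le T.\tag{11}$$

**Step 1: the noise in the local models.** Block $b$ consists of the times $(b-1)m+1,\dots,bm$. Let $\mathcal H_b=\mathcal F_{bm+1}$. Write $\widetilde\Theta_b=\Theta+E_b+D_b$, where $E_b$ collects the middle terms of (5) and $D_b$ collects the last terms. Both are $\mathcal H_b$-measurable. We claim that

$$\mathbb E[E_b\mid\mathcal H_{b-1}]=0,\qquad\mathbb E[E_bE_b^\top\mid\mathcal H_{b-1}]\preceq\omega^2I.\tag{12}$$

Row $l$ of $E_b$ has the form $\sum_t(e_l^\top w(t))\,h_{l,t}^\top$. The vector $h_{l,t}$ is $\mathcal F_t$-measurable and holds the weights for the at most $d$ columns of that row. By Lemma 2, $\sum_t\|h_{l,t}\|^2\le\gamma d$. Each summand is conditionally centered, which proves the first identity.

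Consider the inner product of rows $l$ and $l'$. Terms with different times have conditional mean zero, because the later noise is independent of all the other factors. Terms with equal times and $l\ne l'$ have conditional mean zero, because $w(t)$ has independent coordinates and is independent of $\mathcal F_t$. The conditional second moment is thus diagonal, with entries at most $\sigma_w^2\gamma d$. This proves (12).

Consequently, for any $\mathcal H_{b-1}$-measurable matrix $X$ of compatible size,

$$\mathbb E\big[\|XE_b\|_F^2\mid\mathcal H_{b-1}\big]\le\omega^2\|X\|_F^2.\tag{13}$$

The same bound holds for $E_b^\top X$ by transposition. We will not need a bound on $\|E_b\|$, which can grow with the out-degree.

**Step 2: the bias in the local models.** We show that

$$\mathbb P\Big(\max_b\|D_b\|\le T^{-1/2}\Big)\ge1-\delta/2.\tag{14}$$

Each coordinate of $z(t)$ is Gaussian, with absolute mean and standard deviation at most $\bar s$. It exceeds $\bar s(1+\sqrt{2\Lambda})$ in absolute value with probability at most $2e^{-\Lambda}$. Since $\Lambda\ge2$, outside an event of probability $2nTe^{-\Lambda}=\delta/4$ all local regressors satisfy

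$$\|v_t\|^2\le Z:=5d\bar s^2\Lambda.$$

Fix a block, an agent and a column. The residual used at time $t$ is $\mathcal F_{t-1}$-measurable. By Lemma 1, $\xi_t$ is conditionally Gaussian with variance at least $\lambda$. Apply (8) successively with $y=3/(2\lambda)$, and then Markov's inequality:

$$\mathbb P\Big(\sum_t\xi_t^2\le\frac{\lambda m}4\Big)\le e^{3m/8}2^{-m}\le e^{-0.3m}.$$

There are at most $Tn^2$ choices of block, agent and column. Since $\bar s^2\ge\lambda$, condition (7) gives $m\ge80\Lambda^2$. The union of these events therefore has probability at most $Tn^2e^{-2\Lambda}\le\delta/4$.

Outside both exceptional events, Lemma 2 and (7) show that every final residual satisfies

$$\|r_m\|\le\exp\Big(-\frac{\lambda m}{16Z}\Big)\le e^{-\Lambda}\le\frac1{nT}.$$

The matrix $D_b$ consists of at most $n^2$ pieces $-\Theta_jr_m$, and $\|\Theta_j\|\le\theta$. Thus $\|D_b\|_F\le\theta/T\le T^{-1/2}$, which proves (14).

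In Steps 3–5 we replace $D_b$ by $D_b\mathbf 1\{\|D_b\|\le T^{-1/2}\}$ and leave $E_b$ unchanged. This preserves measurability and (12)–(13). On the event in (14), the modified computation equals the actual one.

**Step 3: the iterates are bounded in mean square.** Fix a round and renumber its blocks from $1$, so that $\mathcal H_0$ is the history at its start. Write

$$\|X\|_*=\big(\mathbb E[\|X\|_F^2\mid\mathcal H_0]\big)^{1/2},\qquad\mathcal TX=L^\top XL.$$

The map $\mathcal T^k$ has norm at most $\|L^k\|^2$ with respect to the Frobenius norm.

At iteration $k$, put $P=\Pi^\top Y_{k-1}\Pi$, which is $\mathcal H_{2k-2}$-measurable. Let $E,D$ refer to block $2k-1$ and $E',D'$ to block $2k$. Then (6) becomes

$$Y_k=C+\mathcal TY_{k-1}+M_k+\Gamma_k,$$

where

$$M_k=E^\top P\Theta+(\Theta+E)^\top PE',$$

$$\Gamma_k=(\Theta+E)^\top PD'+D^\top P(\Theta+E'+D').$$

By (12), $M_k$ is a martingale difference sequence for the filtration $(\mathcal H_{2k})_k$. The matrices $(\Theta+E)^\top P$ and $D^\top P$ are $\mathcal H_{2k-1}$-measurable, so (13) applies to their products with $E'$. Using $\omega\le1\le\theta$ and $\|P\|_F\le\kappa\|Y_{k-1}\|_F$, we obtain

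$$\|M_k\|_*\le\big(\omega\theta+(\theta+\omega)\omega\big)\|P\|_*\le3\alpha\|Y_{k-1}\|_*,\tag{15}$$

$$\|\Gamma_k\|_*\le\frac{5\theta}{\sqrt T}\|P\|_*\le\frac\alpha{\sqrt H}\|Y_{k-1}\|_*.\tag{16}$$

The last inequality uses $T\ge4Hm$ and $\omega\ge4/\sqrt m$. By induction, $\bar y:=\max_{k\le2H}\|Y_k\|_*$ is finite.

Unrolling the recursion gives

$$Y_k=(Q-\mathcal T^kQ)+\sum_{l=1}^k\mathcal T^{k-l}(M_l+\Gamma_l).\tag{17}$$

By (3), $0\preceq Q-\mathcal T^kQ\preceq Q$, so the first term has Frobenius norm at most $\|Q\|_F$. Deterministic linear images of distinct $M_l$ are orthogonal in conditional mean square. Also $H\ge1/(1-\rho)$. Hence (10), (11), (15) and (16) give

$$\bar y\le\|Q\|_F+3g\alpha\sqrt{1-\rho}\,\bar y+\frac{g\alpha}{\sqrt H}\,\bar y\le\|Q\|_F+\frac{\bar y}2.$$

Therefore $\bar y\le2\|Q\|_F$.

**Step 4: averaging.** Let $\mathcal S_l=\sum_{k=\max(l,H+1)}^{2H}\mathcal T^{k-l}$. By (10), this map has norm at most $g$. Averaging (17),

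$$\bar Y-Q=-\frac1H\sum_{k=H+1}^{2H}\mathcal T^kQ+\frac1H\sum_{l=1}^{2H}\mathcal S_l(M_l+\Gamma_l).$$

The first term has norm at most $\kappa\theta^2\tau^2\rho^{2H}\|Q\|_F\le WT^{-2}\|Q\|_F$, by (7). For the second, use orthogonality for the $M_l$ and the triangle inequality for the $\Gamma_l$. Its $\|\cdot\|_*$-norm is at most

$$\frac gH\Big(3\alpha\sqrt{2H}+\frac{2H\alpha}{\sqrt H}\Big)\bar y\le8(3\sqrt2+2)\,W\sqrt{\frac d{mH}}\,\|Q\|_F.$$

Since $8(3\sqrt2+2)<50$,

$$\|\bar Y-Q\|_*\le\Delta:=51\,W\sqrt{\frac d{mH}}\,\|Q\|_F=102\,W\sqrt{\frac{d\nu}T}\,\|Q\|_F.$$

**Step 5: selection.** Call a round bad if $\|\bar Y-Q\|_F>2\Delta$. Given the history at its start, a round is bad with probability at most $1/4$. The number $X$ of bad rounds therefore satisfies $\mathbb E\,3^X\le(3/2)^\nu$, and

$$\mathbb P(X\ge\nu/2)\le(\sqrt3/2)^\nu\le e^{-\nu/8}\le\delta/2.$$

Suppose that $X<\nu/2$. A ball of radius $4\Delta$ around any good average contains all good averages, so the selected ball has radius at most $4\Delta$. That ball contains more than half of the averages, hence a good one. Its center is therefore within $6\Delta$ of $Q$. Taking the symmetric part does not increase this distance. Combining this with (14) proves the theorem. ∎

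## D Proof of Theorem 2

Fix $j\in\mathcal J$. The self-loops imply $\mathcal I_S^j\subseteq\mathcal I_Q^j\subseteq\mathcal I$.

**The dynamics term.** Put

$$h=1-\rho,\qquad a=1-3h/2\ge1/4,\qquad r=100\epsilon h\le h/50.$$

Call the first $\min(n_x,n_u)$ state coordinates of each agent in $\mathcal I_S^j$ *active*. They span a subspace $U$ of dimension $q=\min(n_x,n_u)|\mathcal I_S^j|$, on which $K^\top K$ is the identity. Let $P_U$ be the orthogonal projection onto $U$, and let $e\in U$ be the first coordinate vector of agent $j$.

For $\beta\in U$ with $\|\beta\|\le r$, set

$$F_\beta=aP_U+e\beta^\top,\qquad A=0,\qquad B=F_\beta K^\top.$$

This respects the state graph. Moreover $A+BK=F_\beta$ and $\|B\|\le\|F_\beta\|\le a+r\le\rho$. Let the state cost of agent $j$ be $(e^\top x)^2$, let all other state costs vanish, and let every $R_k=\zeta I$. For $\zeta>0$ these instances lie in $\mathfrak M_\rho$.

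First take $\zeta=0$. By (3),

$$Q_\beta=\operatorname{diag}\big(ee^\top,\ K(V_\beta-ee^\top)K^\top\big),\qquad V_\beta=\sum_{k\ge0}(F_\beta^k)^\top ee^\top F_\beta^k.$$

Thus $\|Q_\beta\|_F\le\operatorname{tr}V_\beta\le1/h$ and $\|Q_\beta-Q_{\beta'}\|_F=\|V_\beta-V_{\beta'}\|_F$.

Let $\psi(y)=1/(1-y^2)$. Expand the $k$th term of $V_\beta$ in $\beta$. It has $\binom{2k}l$ products of degree $l$. On the ball of radius $r$, each has Lipschitz constant at most $a^{2k-l}lr^{l-1}$ in Frobenius norm.

Summed over $k$, the linear terms equal $\frac12\psi'(a)(\beta e^\top+e\beta^\top)$. The terms of degree at least two have total Lipschitz constant at most $\psi'(a+r)-\psi'(a)$. Since $\psi'(y)=2y/(1-y^2)^2$,

$$\frac{\psi'(a+r)}{\psi'(a)}\le\Big(1+\frac ra\Big)\Big(\frac{1-a}{1-a-r}\Big)^2\le1.1,\qquad\psi'(a)\ge\frac{0.32}{(1.5h)^2}.$$

Also $\|ve^\top+ev^\top\|_F\ge\sqrt2\,\|v\|$ for every $v$. It follows that

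$$\|Q_\beta-Q_{\beta'}\|_F\ge\Big(\frac1{\sqrt2}-0.1\Big)\psi'(a)\|\beta-\beta'\|\ge\frac{\|\beta-\beta'\|}{12h^2}.$$

Take a maximal $r/4$-separated subset $\mathcal B$ of the ball. It is finite, and comparing volumes gives $|\mathcal B|\ge4^q$. Distinct members satisfy

$$\|Q_\beta-Q_{\beta'}\|_F\ge\frac{100\epsilon}{48h}>\epsilon\big(\|Q_\beta\|_F+\|Q_{\beta'}\|_F\big).$$

By continuity, the strict inequality between the outer terms persists for some $\zeta>0$, which we now fix. The estimator then identifies $\beta\in\mathcal B$ with probability at least $3/4$.

The costs are the same functions of the trajectory for all $\beta$. Relative to $\beta=0$, each transition mean is shifted by $e\beta^\top K^\top\eta(t)$. The chain rule over $t=0,\dots,T$ therefore gives

$$\mathrm{KL}(\mathbb P_\beta\,\|\,\mathbb P_0)\le\frac{(T+1)\sigma_\eta^2r^2}{2\sigma_w^2}\le\frac{T\sigma_\eta^2r^2}{\sigma_w^2}.$$

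This also bounds the mutual information between the data and a uniform member of $\mathcal B$. By Fano's inequality,

$$\frac{T\sigma_\eta^2r^2}{\sigma_w^2}\ge\frac34q\log4-\log2\ge\frac q3.$$

Substituting $r=100\epsilon h$ gives the second bound of the theorem.

**The cost term.** Take $A=B=0$, so that $Q=C$. Now let $q=\max(n_x,n_u)|\mathcal I_C^j|$ and $q_2=q(q+1)/2\ge p_j/2$.

Let $G$ be the symmetric part of a $q\times q$ matrix with independent standard Gaussian entries. Then $G$ is standard Gaussian in the $q_2$-dimensional space of symmetric matrices. The unsymmetrized matrix has expected norm at most $2\sqrt q$ [13, Theorem 7.3.1], so $\mathbb P(\|G\|\le8\sqrt q)\ge3/4$.

Choose one of $S_j,R_j$ that has size $q$, and set it equal to $I+G/(16\sqrt q)$. Set all other cost matrices equal to $\zeta I$, with $\zeta>0$ so small that their contribution to $C$ has Frobenius norm at most $\sqrt q/2$.

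When $\|G\|\le8\sqrt q$, the instance lies in $\mathfrak M_\rho$ and $\|Q\|_F\le2\sqrt q$. Extend the estimator arbitrarily to data from other instances. It yields an estimate $\widetilde G$ with

$$\mathbb P\big(\|\widetilde G-G\|_F\le32\epsilon q\big)\ge9/16.\tag{18}$$

Suppose that $T\le q_2/2$. The states and controls are independent of $G$. Given them, the costs reveal at most $T$ linear functionals of $G$. Conditionally on the data, $G$ therefore remains standard Gaussian on a subspace of dimension $k\ge q_2/2\ge q^2/4$.

The event in (18) requires squared error at most $4096\epsilon^2k$ on that subspace. Apply (8) to each of its coordinates with $y=4$. By Markov's inequality, the event has conditional probability at most

$$\big(e^{16384\epsilon^2}/3\big)^k<1/2.$$

This contradicts (18). Hence $T>q_2/2\ge p_j/4$. ∎

## E Proofs of the corollaries

**Corollary 1.** Let $T_0$ be the available length and $\Lambda_0=\log(8nT_0/\delta)$. For any prescribed $c'$, a large enough $c$ ensures $T_0\ge c'\chi\Lambda_0^4$.

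Let $m$ be the least integer satisfying the last condition of (7) with $\Lambda_0$ in place of $\Lambda$, and let $H=\lfloor T_0/(4\nu m)\rfloor$. Then $m\le1025(1-\rho)\chi\Lambda_0^2$ and $\nu\le8\Lambda_0$. For $c'$ large, this gives $H\ge\Lambda_0/(1-\rho)$.

Thus $T=4\nu Hm$ lies in $[T_0/2,T_0]$ and satisfies (7). Theorem 1 and $\nu\le10\log(2/\delta)$ give the claim. ∎

**Corollary 2.** The self-loops give $i\in\mathcal I^i_{\rm GD}$. For each of the three kinds of Q-function, every agent therefore belongs to one of the sets $\mathcal J$ under consideration. Apply Theorem 2 to an agent attaining $p$ and to an agent attaining $d$. This gives the lower bound.

On $\mathfrak M_\rho$, every restricted system has $\tau=\theta=1$, $\kappa=2$, $\lambda=\sigma_\eta^2$ and $\bar s^2\le2\sigma_w^2/(1-\rho^2)$. Hence $W^2d$ and $\chi$ are at most absolute multiples of $\mu$. Also $n\le N\mu$. Corollary 1, with $\delta=1/4$ and with $m,H$ chosen from these uniform bounds, gives the upper bound. ∎

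## F Proof of Proposition 1

Here $Q=C=I$, so $\|Q\|_F=\sqrt{2N}$. Let $\Theta^{\rm LS}$ be the least squares estimate, and let $b_j$ be its coefficient of $u_1$ in the equation for agent $j$. All terms in (3) are positive semidefinite, so

$$Q^{\rm CE}-Q\succeq(\Theta^{\rm LS})^\top\Theta^{\rm LS}.$$

Taking the diagonal entry for $u_1$ gives $\|Q^{\rm CE}-Q\|_F\ge\sum_{j\ge3}b_j^2$.

For $j\ge3$, the response is $w_j(t)$. The six regressors are $w_k(t-1)$ and $\eta_k(t)$ for $k\in\{1,j-1,j\}$. The law of $b_j$ thus depends on $T$ but not on $j$ or $N$.

The normalized Gram matrix converges to $I$ by the law of large numbers. The martingale central limit theorem then gives $\sqrt T\,b_j\Rightarrow\mathcal N(0,1)$. A standard Gaussian lies in $[-0.1,0.1]$ with probability less than $0.08$. Hence there is an absolute constant $T_1$ such that

$$\mathbb P\Big(b_j^2<\frac1{100T}\Big)\le\frac1{10}\qquad(T\ge T_1).$$

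By Markov's inequality, with probability at least $4/5$ at least half of the $N-2$ indices satisfy $b_j^2\ge1/(100T)$. On this event,

$$\frac{\|Q^{\rm CE}-Q\|_F}{\|Q\|_F}\ge\frac{N-2}{200\,T\sqrt{2N}}\ge\frac{\sqrt N}{600\,T}.\qquad∎$$
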